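# The Size of Ideal Formulations of a Single Neuron: Lower Bounds for Staircase and Piecewise Linear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a strong mixed-integer programming (MIP) formulation of one neuron must be. For a neuron with $n$ inputs and an activation with $k$ pieces, the multiple choice formulation copies the input once per piece and has $O(nk)$ inequalities. We prove that this is optimal in the worst case for every activation with $2\le k\le n$ pieces: for suitable weights, the convex hull of the Cayley embedding has extension complexity $\Theta(nk)$. For convex activations and a broad class of staircase functions, the same bound holds for the convex hull of the graph, so no other choice of integer variables helps. We then extend these bounds, up to a polylogarithmic factor, to formulations built from arbitrary convex cones of bounded dimension. This includes second-order cone formulations.

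## 1. Introduction

Optimization-based verifiers model a trained neural network one neuron at a time, and the quality of their bounds depends on how tightly each neuron is described. The tightest descriptions are the *ideal* formulations. One is always available from disjunctive programming (Balas 1998). This *multiple choice* formulation makes a copy of all $n$ inputs for each of the $k$ pieces of the activation. For a neuron with 784 inputs and a 5-bit quantized activation, it has about 50,000 inequalities.

Much recent work avoids this cost by staying in the original variables and generating cuts. Anderson et al. (2020) and Tjandraatmadja et al. (2020) do so for the ReLU, and Han and Gómez (2021) for the sign function. Envelopes for convex and S-shaped activations are given by Tawarmalani et al. (2013) and Carrasco and Muñoz (2024). Anh-Nguyen and Huchette (2022) treat *staircase* activations, which include all quantizers, and give a separation procedure for the Cayley embedding with running time $O(n\log n+k)$.

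That running time is essentially the sum of $n$ and $k$, while the multiple choice formulation has the size of their product. We ask whether some extended formulation also achieves the sum. There is reason to expect one, because the $k$ pieces are parallel slabs of a single box and their geometry is governed by sorting. For the permutahedron, sorting networks reduce the classical $n^2$ inequalities to $O(n\log n)$ (Goemans 2015). One could also change the encoding of the pieces (Vielma 2018), or use nonlinear convex constraints.

The closest earlier result is due to Conforti et al. (2020). They show that a polynomial-size formulation for the union of two suitably constructed polytopes needs linearly many auxiliary variables. It does not address the dependence on the number of pieces, or unions as structured as a neuron. We know of no earlier lower bound for a neuron that grows like $nk$.

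We answer the question in the negative, in three settings.

1. *The Cayley embedding.* If no single input is large compared with a piece, every linear formulation needs $(k-1)L/12$ inequalities, where $L$ is the number of distinct binary exponents among the weights (Theorem 1). This gives $\Omega(nk)$ already for the uniform quantizer with $O(n)$-bit weights.
2. *Arbitrary encodings.* For convex activations and many staircase functions, the convex hull of the graph alone can need $\Omega(nk)$ inequalities when $k\le n$ (Theorem 2). As a consequence, the multiple choice formulation of the Cayley embedding is worst-case optimal up to an absolute constant, for every activation with $2\le k\le n$ (Corollary 2).
3. *Arbitrary convex constraints.* In the same cases, formulations over any convex cones of dimension at most $d$ can need $\Omega_d(nk/\log^d n)$ constraints (Theorem 3).

The proofs start from the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013). Exploiting slacks of very different magnitudes is an idea found in Shitov (2015), Kwan et al. (2022) and Liu (2026). Bounding the contribution of a rank-one matrix dominated by the slack matrix is the approach of Fawzi and Parrilo (2016). Products of small cones were studied for other convex sets by Fawzi and Parrilo (2013), Averkov (2019) and Saunderson (2020). What we add is a hypercube of test entries inside the slack matrix of a neuron, together with bounds on how many of its edges one low-rank term can serve.

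Section 2 fixes the model, and Section 3 constructs the points and inequalities used throughout. Sections 4, 5 and 6 prove the three theorems. Section 7 lists what remains open.

## 2. Problem Formulation

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $w(A)=\sum_{j\in A}w_j$. An *activation* $f$ has breakpoints $h_0<\dots<h_k$ and agrees with an affine function $f_i$ on $[h_{i-1},h_i)$, the last interval being closed. A *neuron* is a function $g(x)=f(w\cdot x+b)$ on a box, where $w\cdot x+b$ has range $[h_0,h_k]$. After rescaling and reflecting the inputs, and deleting those of weight zero, we may assume that
$$g(x)=f(t(x)),\qquad t(x)=h_0+w\cdot x,\qquad x\in[0,1]^n,\qquad w>0,\qquad w([n])=h_k-h_0 .$$
Thus $w_j$ is the amount by which input $j$ can move the pre-activation.

Let $D^i=\{x\in[0,1]^n: h_{i-1}\le t(x)\le h_i\}$, and let $\mathbf e^i$ be the $i$th unit vector of $\mathbb R^k$. The convex hull of the Cayley embedding is
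$$C(g)=\operatorname{conv}\bigcup_{i=1}^k\{(x,y,z): x\in D^i,\ y=f_i(t(x)),\ z=\mathbf e^i\}.$$
Its projection onto $(x,y)$ is the convex hull of the closure of the graph of $g$, which we denote by $H(g)$.

A MIP formulation of the neuron is *sharp* if its relaxation projects onto $H(g)$. Ideal formulations are sharp, whatever integer variables they use (see Vielma 2015). The relaxation of an ideal formulation that encodes piece $i$ by $\mathbf e^i$ projects onto $C(g)$.

**Definition 1.** A **$d$-conic formulation** of size $r$ of a polytope $P$ expresses $P$ as an affine image of a set
$$\{p\in\mathcal A:\ B_v(p)\in\mathcal K_v\ \text{ for all } v\in[r]\}.$$
Here $\mathcal A$ is an affine space, the maps $B_v$ are affine, and each $\mathcal K_v$ is a closed convex cone in a space of dimension at most $d$. The least possible $r$ is $\operatorname{xc}_d(P)$. The number $\operatorname{xc}(P)=\operatorname{xc}_1(P)$ is the usual **extension complexity**.

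These quantities do not increase under affine maps. The multiple choice formulation of $C(g)$ consists of
$$x=\sum_i x^i,\qquad \sum_i z_i=1,\qquad 0\le x^i_j\le z_i,\qquad (h_{i-1}-h_0)z_i\le w\cdot x^i\le (h_i-h_0)z_i,$$
and one linear equation for $y$. Therefore
$$\operatorname{xc}(H(g))\le \operatorname{xc}(C(g))\le 2(n+1)k. \tag{1}$$

For lower bounds we use the following form of the factorization theorem.

**Lemma 1.** *Let $\mathcal E$ be a finite set. For $e\in\mathcal E$, let $p_e\in P$, and let $\phi_e$ be an affine function whose minimum over $P$ is zero. If $P$ has a $d$-conic formulation of size $r$, then the matrix $M(e,e')=\phi_e(p_{e'})$ is a sum of $r$ nonnegative matrices of rank at most $d$.*

*Proof.* Choose a feasible lift of each $p_e$ and of one zero of each $\phi_e$ in $P$. Replace $\mathcal K_v$ by the polyhedral subcone generated by the images of these lifts under $B_v$. The resulting polyhedron contains the lifts and maps into $P$. By Farkas' lemma, the pullback of $\phi_e$ equals $\gamma_e+\sum_v\langle\mu_{e,v},B_v(\cdot)\rangle$ on $\mathcal A$, where $\gamma_e\ge0$ and $\mu_{e,v}$ lies in the dual of the $v$th subcone. Evaluating at the lifted zero gives $\gamma_e=0$. Evaluating at the lifts of the points $p_{e'}$ gives one matrix of the required kind for each $v$. ∎

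## 3. Polyhedral Results

We call inputs $1,\dots,m$ *light* and the others *heavy*, and we put $W=w([m])$. The light inputs will range over the vertices of a cube. The heavy inputs will move the pre-activation to prescribed positions.

### 3.1. Ladders

Fix points $h_0=\theta_0<\theta_1<\dots<\theta_{2K}<\theta_{2K+1}=h_k$, and let $\rho=\min_a(\theta_{a+1}-\theta_a)$.

**Definition 2.** A **ladder** is a family of points $x(a,A)\in[0,1]^n$, for $a\in[2K]$ and $A\subseteq[m]$, with two properties.

1. We have $t(x(a,A))=\theta_a$, and the light coordinates of $x(a,A)$ form the indicator vector of $A$.
2. If $a<a'$, every heavy coordinate that is positive in $x(a,A)$ equals $1$ in $x(a',A')$, for all $A$ and $A'$.

**Lemma 2.** *(a) A neuron with $W+\max_jw_j\le\rho$ has a ladder.*

*(b) Any positive light weights with $W\le\rho$ can be completed by $2K$ heavy weights to a neuron that has a ladder.*

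*Proof.* Set the light coordinates according to $A$. Raise the heavy coordinates from $0$ to $1$, one after another in a fixed order, until they contribute $\theta_a-h_0-w(A)$ to $t$. Since $W\le\rho$, this amount lies between $0$ and the total heavy weight $h_k-h_0-W$. This gives property 1.

In case (a), the contributions for $a<a'$ differ by at least $\rho-W\ge\max_jw_j$, which gives property 2.

In case (b), give the $a$th heavy input the weight $\theta_a-\theta_{a-1}$ for $a<2K$, and give the last one the weight $h_k-W-\theta_{2K-1}$. In $x(a,A)$, the heavy coordinates before the $a$th then equal $1$, and those after it equal $0$. Property 2 follows. ∎

### 3.2. Valid Inequalities

Given a ladder, $i\in[K]$ and $S\subseteq[m]$, put $\xi=x(2i,S)$ and define the linear function
$$U_{i,S}(x)=\sum_{j=1}^n w_j(1-\xi_j)x_j .$$
It is an upper bound on a shifted ReLU, of the kind used by Tjandraatmadja et al. (2020). On the ladder, its slack involves only the light inputs.

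**Lemma 3.** *We have $U_{i,S}(x)\ge(t(x)-\theta_{2i})^+$ on $[0,1]^n$. At $x=x(2l-1,T)$, the difference of the two sides is $w(T\setminus S)$ if $l\le i$, and $w(S\setminus T)$ if $l>i$.*

*Proof.* Let $V(x)=\sum_jw_j\xi_j(1-x_j)$. Both $U_{i,S}$ and $V$ are nonnegative on the box, and $U_{i,S}(x)-V(x)=t(x)-\theta_{2i}$. This proves the inequality.

Let $x=x(2l-1,T)$. If $l\le i$, then $t(x)<\theta_{2i}$ and the difference is $U_{i,S}(x)$. If $l>i$, then $t(x)>\theta_{2i}$ and the difference is $V(x)$. In both cases the heavy terms vanish by property 2, and the light terms give the stated value. ∎

### 3.3. Labelled Edges

An *edge* is a triple $e=(i,S,T)$ with $i\in[K]$, $S\subset T\subseteq[m]$ and $T\setminus S=\{j\}$. We call $i$ its *label*, $S$ its *bottom*, $T$ its *top*, and $j=j(e)$ its *direction*. The set $\mathcal E$ of edges has size
$$|\mathcal E|=Km2^{m-1}. \tag{2}$$
In each application of Lemma 1, the point $p_e$ lies above $x(2i-1,T)$. We will show that one term of the decomposition can account for the diagonal entries of only about $2^m$ edges.

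For a rank-one matrix $N$ with $0\le N\le M$, the only fact we need is
$$N(e,e)N(e',e')=N(e,e')N(e',e)\le M(e,e')M(e',e). \tag{3}$$

## 4. Lower Bound for the Cayley Embedding

Our first bound applies to a given neuron and is independent of the values of its activation.

**Theorem 1.** *Let $g$ be a neuron with $k\ge2$ pieces such that $w_j\le\frac18\min_i(h_i-h_{i-1})$ for all $j$. Let $L$ be the number of distinct values of $\lfloor\log_2w_j\rfloor$. Then*
$$\operatorname{xc}(C(g))\ge\frac{(k-1)L}{12}.$$

*Proof.* Take $m=L$ light inputs, one for each exponent, in decreasing order of weight. Then $W<3w_1$, and
$$w_j/w_{j'}<2^{1-(j-j')}\qquad\text{for } j'<j\le m. \tag{4}$$
Let $K=k-1$, $\theta_{2i-1}=h_i$ and $\theta_{2i}=(h_i+h_{i+1})/2$. Then $\rho\ge4\max_jw_j$, so Lemma 2(a) provides a ladder.

For $e=(i,S,T)$, let $p_e$ be the point of the Cayley embedding with $x=x(2i-1,T)$ and $z=\mathbf e^{i+1}$. Let
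$$\phi_e(x,y,z)=U_{i,S}(x)-\sum_{l=1}^k(h_{l-1}-\theta_{2i})^+z_l .$$
By Lemma 3, $\phi_e$ is nonnegative on $C(g)$, and it vanishes at $x=x(2i-1,S)$, $z=\mathbf e^{i+1}$. For $e'=(i',S',T')$, the same lemma gives
$$M(e,e')=\begin{cases}w(T'\setminus S)&\text{if } i'\le i,\\ w(S\setminus T')&\text{if } i'>i.\end{cases} \tag{5}$$

Let $N$ be a rank-one matrix with $0\le N\le M$, and put $\lambda(e)=N(e,e)/w_{j(e)}\in[0,1]$. We claim that
$$\sum_{e\in\mathcal E}\lambda(e)\le6\cdot2^m. \tag{6}$$

First, two edges $e,e'$ with positive $\lambda$ that share a vertex of the cube have the same label. Indeed, sharing a vertex implies $S\subseteq T'$. If $i<i'$, then $M(e,e')=0$, contradicting (3). Moreover, the shared vertex is the top of both edges or the bottom of both, since $T'=S$ would again give $M(e,e')=0$.

Next, fix $\tau\in(0,1)$ and let $\mathcal E_\tau=\{e:\lambda(e)>\tau\}$. Take $e=(i,S,T)\in\mathcal E_\tau$ with direction $j$. Let $j'$ and $j''$ be the smallest directions of edges of $\mathcal E_\tau$ at $S$ and at $T$, respectively. We show that
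$$0\le j-\max\{j',j''\}<2+2\log_2(1/\tau). \tag{7}$$
This is clear if $j'=j$ or $j''=j$. Otherwise $\mathcal E_\tau$ contains $e'=(i,S,S\cup\{j'\})$ and $e''=(i,T\setminus\{j''\},T)$. By (5), we have $M(e',e'')=w_j$ and $M(e'',e')=w_{j'}+w_{j''}$. Hence (3) and (4) give
$$\tau^2<\frac{w_j}{w_{j'}}+\frac{w_j}{w_{j''}}<2^{\,2-(j-\max\{j',j''\})},$$
which proves (7).

Assign $e$ to $S$ if $j'\ge j''$, and to $T$ otherwise. A vertex meets at most one edge of $\mathcal E_\tau$ in each direction, so by (7) it receives at most $3+2\log_2(1/\tau)$ edges. Therefore
$$\sum_e\lambda(e)=\int_0^1|\mathcal E_\tau|\,d\tau\le\Big(3+\frac2{\ln2}\Big)2^m<6\cdot2^m ,$$
which is (6).

Finally, Lemma 1 writes $M$ as a sum of $r=\operatorname{xc}(C(g))$ nonnegative matrices of rank at most one. Since $M(e,e)=w_{j(e)}$, their values $\lambda(e)$ sum to $1$ for every edge. By (2) and (6), $Km2^{m-1}\le6r2^m$. ∎

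**Corollary 1.** *Let $f$ have the breakpoints $0,1,\dots,k$, as the uniform quantizer does, and let $n\ge16k$. There is a neuron with $n$ inputs, whose weights are powers of two between $2^{-n}$ and $1$, such that $\operatorname{xc}(C(g))\ge(k-1)n/24$.*

*Proof.* Let $m=n-8k\ge n/2$. Take $8k-1$ weights equal to $1/8$, the weights $2^{-4},\dots,2^{-m-3}$, and a second copy of $2^{-m-3}$. These $n$ weights sum to $k$, and $L=m+1$. ∎

The magnitudes of the slacks are essential here. The entry (5) is positive exactly when the disjoint unions $[2i]\sqcup S$ and $[2i'-1]\sqcup T'$ are incomparable. Two 0/1 vectors are incomparable exactly when some comparator of a sorting network sees them in opposite orders. With the networks used by Goemans (2015), $O(n\log n)$ rectangles therefore cover the support of $M$. No argument that uses only this support can prove Theorem 1.

## 5. Lower Bound for Sharp Formulations

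Theorem 1 uses the variables $z$, so it leaves open that another encoding of the pieces is cheaper. We now work with $H(g)$, where the values of the activation matter.

### 5.1. Bent Activations

**Definition 3.** An activation $f$ is **$K$-bent** if there are points $h_0<\theta_1<\dots<\theta_{2K}<h_k$, an affine function $\ell$, and numbers $c_1,\dots,c_K>0$ such that
$$\hat f(t)=\ell(t)+\sum_{i=1}^Kc_i(t-\theta_{2i})^+$$
satisfies $f\le\hat f$ on $[h_0,h_k]$ and $f(\theta_{2i-1})=\hat f(\theta_{2i-1})$ for all $i\in[K]$.

**Proposition 1.** *Let $1\le K\le k-1$. An activation $f$ is $K$-bent in each of the following cases.*

1. *It is continuous and its first $K$ slopes are strictly increasing.*
2. *It is the staircase function with value $\varphi(h_{i-1})$ on piece $i$, where $\varphi$ is differentiable, increasing and strictly convex on $[h_0,h_K]$.*

*Proof.* In case 1, let $\theta_{2i}=h_i$, and let $\theta_{2i-1}$ be the midpoint of piece $i$. Take $\hat f=f$ on $[h_0,h_K]$, and take $c_K$ large.

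In case 2, start from the maximum of the constant $\varphi(h_0)$ and the tangents to $\varphi$ at $h_1,\dots,h_{K-1}$. It has one kink $\theta_{2i}$ in each interval $(h_{i-1},h_i)$ with $i<K$. Obtain $\hat f$ by adding a last kink $\theta_{2K}\in(h_{K-1},h_K)$. Choose $\theta_1\in(h_0,\theta_2)$, and let $\theta_{2i-1}=h_{i-1}$ for $i\ge2$. The function $\hat f$ is nondecreasing and agrees with $\varphi$ at $h_0,\dots,h_{K-1}$, so it dominates $f$ on $[h_0,h_K)$. For large $c_K$ it dominates $f$ everywhere. ∎

Case 1 contains the convex piecewise linear activations, and interpolants of tanh with $K$ pieces in its convex part. Case 2 contains $\lfloor t\rfloor^2$ for $t\ge0$, and quantized sigmoids with $K$ pieces in the convex part.

For the rest of the paper, fix the data of Definition 3 and rescale $y$ so that $\sum_ic_i=1$. Given $n\ge4K$, put
$$m=n-2K\ge n/2,\qquad \delta=\frac{\min_ic_i}{Km}.$$
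We will specify only the light weights, and let Lemma 2(b) supply the heavy weights and a ladder.

For sets $S_1,\dots,S_K\subseteq[m]$, Lemma 3 shows that
$$\phi(x,y)=\ell(t(x))+\sum_{a=1}^Kc_aU_{a,S_a}(x)-y \tag{8}$$
is nonnegative on $H(g)$. At the point of the graph above $x(2l-1,T)$, its value is
$$\sum_{a<l}c_a\,w(S_a\setminus T)+\sum_{a\ge l}c_a\,w(T\setminus S_a). \tag{9}$$

For $e=(i,S,T)$, let $p_e$ be the point of the graph above $x(2i-1,T)$. Let $\phi_e$ be the function (8) with
$$S_a\subseteq S\ \ (a<i),\qquad S_i=S,\qquad S_a=T\ \ (a>i), \tag{10}$$
where the sets with $a<i$ will be chosen in each proof. By (9), $\phi_e$ vanishes above $x(2i-1,S)$, so Lemma 1 applies. Also by (9),
$$M(e,e)=c_iw_{j(e)},\qquad M(e,e')=0\ \text{ if } i'>i\text{ and }T'=T. \tag{11}$$

We say that a matrix $N$ *covers* $e$ if $N(e,e)\ge\delta w_{j(e)}$. If $M$ is a sum of at most $Km$ matrices, then every edge is covered by one of them.

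### 5.2. Linear Formulations

**Theorem 2.** *Let $f$ be $K$-bent and let $n\ge4K$. There is a neuron $g$ with activation $f$ and $n$ inputs such that $\operatorname{xc}(H(g))\ge nK/8$.*

*Proof.* Define the light weights by $w_j=4\delta^{-2}w_{j+1}^2/w_m$ for $j<m$. All of them are proportional to $w_m$, which we choose so small that $W\le\rho$. They are decreasing and satisfy
$$\delta^2w_j\ge4w_{j'}\quad(j<j'\le m),\qquad\qquad \delta^2w_{j_0}w_{j'}\ge4w_j^2\quad(j_0<j<j'\le m). \tag{12}$$

In (10), take $S_a=S$ for $a<i$. Then (9) gives
$$M(e,e')\le\begin{cases}w(S\,\triangle\,T')&\text{if } i'\le i,\\ w(T\,\triangle\,T')&\text{if } i'>i.\end{cases} \tag{13}$$

Let $N$ be a rank-one matrix with $0\le N\le M$. By (3) and (11), covered edges with the same top have the same label. Call a covered edge *leading* if it has the smallest direction among the covered edges with its top. Each top has at most one leading edge. We claim that each bottom has at most one covered edge that is not leading.

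Suppose that $e=(i,S,T)$ and $e'=(i',S,T')$ are two such edges. Their tops differ, since otherwise their labels would agree too. So we may assume that their directions satisfy $j<j'$. Let $e_0$ and $e_0'$ be the leading edges at $T$ and $T'$. They have labels $i$ and $i'$, and directions $j_0<j$ and $j_0'<j'$.

**Case 1:** $i'\le i$. By (13),
$$M(e,e_0')\le w_{j'},\qquad M(e_0',e)\le w_{j_0'}+w_j+w_{j'}\le3\max\{w_j,w_{j_0'}\}.$$
Both $e$ and $e_0'$ are covered, so (3) gives $\delta^2\min\{w_j,w_{j_0'}\}\le3w_{j'}$. This contradicts the first inequality in (12).

**Case 2:** $i'>i$. By (13),
$$M(e_0,e')\le w_j+w_{j'}\le2w_j,\qquad M(e',e_0)\le w_j .$$
Now (3) gives $\delta^2w_{j_0}w_{j'}\le2w_j^2$. This contradicts the second inequality in (12).

The claim follows, so $N$ covers at most $2^{m+1}$ edges. Let $r=\operatorname{xc}(H(g))$. If $r>Km$, we are done. Otherwise every edge is covered by one of the $r$ terms from Lemma 1, and (2) gives $r\ge Km/4\ge nK/8$. ∎

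**Corollary 2.** *Let $n\ge4$ and $2\le k\le n$. For every activation $f$ with $k$ pieces,*
$$\frac{nk}{56}\le\max_g\operatorname{xc}(C(g))\le2(n+1)k,$$
*where $g$ ranges over the neurons with activation $f$ and $n$ inputs. The same bounds hold for $H(g)$ if $f$ satisfies either condition of Proposition 1 with $K=k-1$.*

*Proof.* The upper bound is (1). Let $K=\min\{k-1,\lfloor n/4\rfloor\}\ge k/7$. The statement about $H(g)$ follows from Proposition 1 and Theorem 2.

For an arbitrary $f$, let $\tilde f$ be the staircase function with the same breakpoints and the values $\exp(h_{i-1})$. It is $K$-bent. If $g$ and $\tilde g$ are the neurons with these two activations and the same weights, then $H(\tilde g)$ is the image of $C(g)$ under
$$(x,y,z)\mapsto\Big(x,\sum_i\exp(h_{i-1})z_i\Big).$$
Apply Theorem 2 to $\tilde f$. ∎

## 6. Lower Bound for Convex Formulations

A linear lower bound does not by itself restrict nonlinear formulations. For example, the polyhedral approximation of Ben-Tal and Nemirovski (2001) costs a factor $\log(1/\varepsilon)$ per second-order cone. At the precision of our weights, this factor is at least of order $n$ and would cancel the bound. We therefore treat terms of rank $d$ directly.

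**Theorem 3.** *Let $f$ be $K$-bent and let $n\ge4K$. There is a neuron $g$ with activation $f$ and $n$ inputs such that, for all $1\le d<n$,*
$$\operatorname{xc}_d(H(g))\ge\frac{nK}{8d\,(10\log_2n)^d}.$$

Inequality (3) is no longer available. Its place is taken by the following lemma, which is proved in Appendix A. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

**Lemma 4.** *Let $R_1,\dots,R_m:2^{[m]}\to\{0,\dots,d\}$, where $R_s(A)$ depends only on $A\cap[s]$. Call $j$ **persistent** for $A$ if*
$$R_s(A\setminus\{j\})<R_s(A\cup\{j\})\qquad\text{for all } s\in\{j,\dots,m\},$$
*and let $P(A)$ be the number of persistent $j$. If $X$ is a uniformly random subset of $[m]$ and $q\ge\max\{2,\log_2m\}$, then $\|P(X)\|_q\le(10q)^d$.*

*Proof of Theorem 3.* Define the light weights by
$$w_1=\tfrac12\min\{1,\rho\},\qquad w_{j+1}=\Big(\frac{\delta w_j}{2n}\Big)^n\quad(j<m).$$
Then $W\le\min\{1,\rho\}$. For $s\in[m]$, the light weights after the $s$th sum to at most $\eta_s=2(\delta w_s/(2n))^n$.

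In (10), take $S_a=\emptyset$ for $a<i$. Then (9) gives
$$M(e,e')\le w(T'\setminus S)\le1\qquad\text{if } i'=i. \tag{14}$$
Let $N$ be a matrix of rank at most $d$ with $0\le N\le M$. We bound the number of edges that it covers.

**Step 1: Each top has at most $d$ labels.** Among the covered edges with a given top, pick one for each label that occurs, and order them by label. By (11), the corresponding submatrix of $N$ is triangular with a positive diagonal. Hence at most $d$ labels occur.

**Step 2: Chains are short.** Fix a label $i$ and an index $s\in[m]$. An *$s$-chain* is a sequence of covered edges $e_a=(i,S^a,T^a)$, $a=1,\dots,p$, with directions at most $s$, such that $T^a\cap[s]\subseteq S^{a+1}$ for $a<p$. We claim that $p\le d$.

Suppose that there is an $s$-chain with $p=d+1$. For $a<b$ we have $T^a\cap[s]\subseteq S^b$, so (14) gives $N(e_b,e_a)\le\eta_s$. All entries of the submatrix on the chain are at most $1$, and its diagonal entries are at least $\delta w_s$. Every permutation other than the identity uses an entry below the diagonal. The determinant is therefore at least
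$$(\delta w_s)^{d+1}-(d+1)!\,\eta_s\ \ge\ (\delta w_s)^n\Big(1-\frac{2\,n!}{(2n)^n}\Big)>0 .$$
This contradicts the bound on the rank.

**Step 3: Covered edges are persistent.** Let $R^i_s(A)$ be the greatest length of an $s$-chain with label $i$ whose last top $T^p$ satisfies $T^p\cap[s]\subseteq A$, or zero if there is none. This number depends only on $A\cap[s]$, and by Step 2 it lies in $\{0,\dots,d\}$.

Let $e=(i,S,T)$ be covered and let $s\ge j(e)$. Appending $e$ to a longest chain for $S$ shows that $R^i_s(T)>R^i_s(S)$. So $j(e)$ is persistent for $T$. Writing $P_i$ for the count in Lemma 4, we conclude that at most $P_i(T)$ covered edges have label $i$ and top $T$.

**Step 4: Counting.** Let $q=\log_2n$. By Steps 1 and 3 and Lemma 4, the number of covered edges is at most
$$d\sum_{T\subseteq[m]}\max_iP_i(T)\ \le\ d\,2^m\Big(\sum_{i=1}^K\|P_i(X)\|_q^q\Big)^{1/q}\ \le\ d\,2^mK^{1/q}(10q)^d\ \le\ 2d(10q)^d2^m .$$
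Let $r=\operatorname{xc}_d(H(g))$. If $r>Km$, we are done. Otherwise every edge is covered by one of the $r$ terms from Lemma 1, and (2) gives $r\ge Km/(4d(10q)^d)$. Since $m\ge n/2$, the theorem follows. ∎

The projection used for Corollary 2 transfers this bound to every activation.

**Corollary 3.** *Let $n\ge4$ and $2\le k\le n$. For every activation with $k$ pieces, there is a neuron with $n$ inputs such that, for all $1\le d<n$,*
$$\operatorname{xc}_d(C(g))\ge\frac{nk}{56d\,(10\log_2n)^d}.$$

The case $d=3$ allows any mixture of linear inequalities, exponential cones, and three-dimensional power and second-order cones. A second-order cone of dimension $p$ can be written with $O(p)$ three-dimensional ones (Ben-Tal and Nemirovski 2001). Hence the cones in any second-order cone formulation of these neurons have total dimension $\Omega(nk/\log^3n)$.

## 7. Conclusion

For $2\le k\le n$, the worst-case extension complexity of the Cayley embedding of a neuron is $\Theta(nk)$, whatever the activation. For convex activations and many staircase functions, no other encoding of the pieces lowers this order. Convex constraints of bounded dimension save at most a polylogarithmic factor. Cut generation thus has a worst-case advantage that none of these reformulations can match.

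Several cases remain open. For $k>n$ our lower bounds stop growing at order $n^2$. The uniform quantizer is covered by our results on $C(g)$, but they give no bound of order $nk$ for its hull $H(g)$, because its corners are collinear. Theorems 2 and 3 use weights with exponentially many bits, whereas Corollary 1 needs only $O(n)$ bits. Finally, we do not know whether the logarithmic factors in Theorem 3 are necessary, or whether semidefinite blocks of unbounded order can do better.

## Appendix A. Proof of Lemma 4

Let $\mathcal F_s$ be the $\sigma$-algebra generated by $X\cap[s]$. We use a classical inequality for increasing processes (see Garsia 1973), and include its short proof.

**Lemma 5.** *Let $0=Z_0\le Z_1\le\dots\le Z_m$, where $Z_s$ is $\mathcal F_s$-measurable. Let $Y\ge0$, and suppose that $\mathbb E[Z_m-Z_{s-1}\mid\mathcal F_s]\le\mathbb E[Y\mid\mathcal F_s]$ for all $s\in[m]$. Then $\|Z_m\|_q\le q\|Y\|_q$ for $q>1$.*

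*Proof.* By convexity and summation by parts,
$$Z_m^q\le q\sum_s(Z_s-Z_{s-1})Z_s^{q-1}=q\sum_s(Z_m-Z_{s-1})\big(Z_s^{q-1}-Z_{s-1}^{q-1}\big).$$
The last factor is nonnegative and $\mathcal F_s$-measurable. Taking expectations gives $\mathbb EZ_m^q\le q\,\mathbb E[YZ_m^{q-1}]$, and Hölder's inequality finishes the proof. ∎

*Proof of Lemma 4.* Let $I$ be a nonempty interval of integers. Say that $j\le s$ is *$I$-live at time $s$* if, for every $u\in\{j,\dots,s\}$,
$$R_u(X\setminus\{j\})<R_u(X\cup\{j\})\quad\text{and both values lie in } I .$$
This event is $\mathcal F_s$-measurable. It is unchanged when $X$ is replaced by $X^j=X\triangle\{j\}$.

Let $\Lambda^I$ be the maximum over $s$ of the number of $I$-live indices at time $s$. Since $P(X)\le\Lambda^{\{0,\dots,d\}}$, it suffices to prove
$$1+\|\Lambda^I\|_q\le(10q)^{|I|-1}. \tag{15}$$
We use induction on $|I|$. If $|I|=1$, then $\Lambda^I=0$. Otherwise put $J=I\setminus\{\min I\}$ and $G=(10q)^{|I|-2}$, so that $1+\|\Lambda^J\|_q\le G$.

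**Step 1: Charging.** Fix a starting time $\alpha\in[m]$. For $A\subseteq[m]$, let $\sigma(A)$ be the first $u\in\{\alpha,\dots,m\}$ with $R_u(A)\notin J$, or $\infty$ if there is none. For $\alpha\le j\le u\le m$, say that $j$ is *charged at time $u$* if

- $\sigma(X^j)=u$, and
- either $u=j$, or $j$ is $J$-live at time $u-1$.

Each $j$ is charged at most once. Let $Z^\alpha_s$ be the number of indices charged at times up to $s$. This process is nondecreasing and adapted, and $Z^\alpha_0=0$.

We bound $Z^\alpha_m-Z^\alpha_{s-1}$, the number of indices charged at time $s$ or later. If such an index satisfies $j\le s$, then either $j=s$ or $j$ is $J$-live at time $s-1$. There are at most $1+\Lambda^J$ of these.

For $j>s$ with $j\ge\alpha$, the sets $X$ and $X^j$ have the same distribution given $\mathcal F_s$. So the conditional probability that $j$ is charged equals that of the event
$$\sigma(X)=j,\quad\text{or}\quad j<\sigma(X)\le m\ \text{ and $j$ is $J$-live at time }\sigma(X)-1 .$$
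Since $\sigma(X)$ does not depend on $j$, at most $1+\Lambda^J$ of these events occur together. Therefore
$$\mathbb E[Z^\alpha_m-Z^\alpha_{s-1}\mid\mathcal F_s]\le\mathbb E[2(1+\Lambda^J)\mid\mathcal F_s].$$
Lemma 5 gives $\|Z^\alpha_m\|_q\le2qG$. As $m^{1/q}\le2$, it follows that
$$\big\|\max_\alpha Z^\alpha_m\big\|_q\le4qG. \tag{16}$$

**Step 2: Counting live indices.** Fix a time $s$, and consider the indices $j\in X$ that are $I$-live at time $s$. If there are any, let $\alpha$ be the smallest. For $\alpha\le u\le s$, the value $R_u(X)$ lies in $I$ and exceeds another element of $I$, so it lies in $J$.

Take any of these indices $j$. Since $R_u(X^j)=R_u(X)$ for $u<j$, the exit time defined from $\alpha$ satisfies $\sigma(X^j)\ge j$. If $\sigma(X^j)>s$, then $j$ is $J$-live at time $s$. Otherwise $j$ is charged at time $\sigma(X^j)$. Thus, at every time $s$, the number of $I$-live indices in $X$ is at most
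$$\Lambda^J+\max_\alpha Z^\alpha_m .$$
By (16), this random variable has norm at most $G-1+4qG$.

The same argument with $J=I\setminus\{\max I\}$ bounds the $I$-live indices outside $X$. Adding the two bounds gives
$$1+\|\Lambda^I\|_q\le1+2(G-1+4qG)\le10qG,$$
which is (15). ∎
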